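# Calibrated Reward Regression Is an Instance-Optimal Off-Policy Booster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosted off-policy learning rests on the premise that optimizing a policy directly is better than regressing on the rewards. We ask whether any booster can guarantee more than regression does with the same base learner, and show that none can. To every finite contextual bandit problem with binary rewards and a given base class, we attach a number, its *flat value*. Boosted regression that conditions on its own predictions attains this value, whatever predictors are added to the class. Conversely, for a fixed number $K$ of actions, polynomially many decoy predictors hold every booster to this value, even with an exact base learner and an arbitrarily large uniformly logged sample. We then study classification with $K\ge3$, where an ensemble of margin $\gamma$ is always right and wrong actions earn expected credit at most $\eta$. Boosting breaks down when $\eta$ is of order $\sqrt\gamma$. As $\gamma\to0$, the best guaranteed reward is exactly $1$ if $\eta=0$, $1/(K-1)$ if $0<\eta\le1/(K-1)$, and $1/K$ otherwise.

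## 1 INTRODUCTION

There are two standard ways to turn logged bandit feedback into a policy. *Reward regression* predicts the reward of each action and acts greedily. *Policy optimization* maximizes an estimate of the policy's expected reward. London et al. (2023) brought the second approach to boosting with their BOPL algorithm, and found that it usually beat boosted regression in their experiments. Their explanation is that the mean reward is rarely an ensemble of base predictors, and that regression spends effort on actions the policy will never select.

This leaves open whether the advantage is inherent. Suppose that the base class can express a good policy, but cannot express the rewards. How much reward can be extracted by calling the base learner, and does extracting it require a policy objective?

In this paper, we answer both questions for each individual problem, among guarantees that survive an enlargement of the base class. Call a distribution over contexts *flat* if no single base prediction is correlated with the mean reward of any action. Split the context distribution into flat parts, and play the best action in each part. The reward of the worst such split is the flat value. A standard multicalibration algorithm, which uses no policy objective, attains it. Our main contribution is the converse: no booster guarantees more. The lower bound is unconditional, and it permits arbitrary objectives and arbitrary ways of combining predictors.

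To show what the formula yields, we apply it to classification with partial credit. With three or more actions and a small margin, an arbitrarily small amount of context-dependent credit lowers the best guarantee from $1$ to about $1/(K-1)$. This collapse does not occur under full feedback.

## 2 RELATED WORK

Our algorithm is the multicalibration procedure of Hébert-Johnson et al. (2018), with importance weights, and we claim no novelty for it. Flatness is the covariance form of multicalibration due to Gopalan et al. (2022), which descends from boosting by branching programs (Mansour and McAllester, 2002; Kalai and Servedio, 2005). Gopalan et al. proposed multicalibration as a solution concept for boosting, and showed that it need not compete with thresholded predictors. Globus-Harris et al. (2023) characterized when it implies Bayes optimality, and Globus-Harris and Livni Navon (2026) analyze a version without intermediate rounding. These works describe what multicalibration achieves. We show that its limits are the limits of every booster.

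The closest lower bounds are those of Kalai and Servedio (2005) and Diakonikolas et al. (2021), for binary boosting under random and Massart noise. They concern the worst case over a noise model, assume one-way functions, and use an adversarial weak learner. Ours holds on each instance, for any number of actions, with an exact base learner. Its decoys resemble knockoffs (Candès et al., 2018), and we analyze them by leave-one-out reasoning, as in sample compression (Littlestone and Warmuth, 1986).

For linear policies with a margin, Diakonikolas et al. (2024) beat random play when the scores rank *all* actions correctly. We assume only that the top action is correct. Diakonikolas et al. (2025) prove statistical query lower bounds for multiclass linear classification with class-conditional noise, in a model incomparable to ours. Finally, Zhang et al. (2019) give bandit boosters whose asymptotic error matches their full-information counterparts. Section 5 shows that partial credit rules out such a match in our setting.

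## 3 PRELIMINARIES

Let $\mathcal A=\{1,\dots,K\}$ be the actions, and fix a finite set of scores, $\Sigma\subset\mathbb R$. An *instance*, $I=(\mathcal X,\mathbb D,\mu,\mathcal F)$, consists of a finite set of contexts, a distribution on it, a mean reward function $\mu:\mathcal X\times\mathcal A\to[0,1]$, and a finite ordered class of predictors $f:\mathcal X\times\mathcal A\to\Sigma$.

A logged example $(x_i,a_i,p_i,r_i)$ has $x_i\sim\mathbb D$, an action $a_i$ drawn with propensity $p_i$, and $r_i\sim\mathrm{Bernoulli}(\mu(x_i,a_i))$. Logging is uniform unless we say otherwise. The *value* of a policy is $V(\pi)=\mathbb E_{x\sim\mathbb D}\sum_a\pi(a\mid x)\mu(x,a)$.

### 3.1 Base Learners and Boosters

A *query* is an additive objective,
$$G(f)=\sum_{x,a}g_{x,a}(f(x,a)),$$
with arbitrary functions $g_{x,a}:\Sigma\to\mathbb R$. The *base learner* returns the first maximizer of $G$ in $\mathcal F$, as a table of values. This covers weighted classification and weighted least squares, the two reductions used by London et al. For $\Sigma=\{\pm1\}$, it is exactly weighted classification.

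An *$(n,T)$-booster* is any randomized procedure that receives the set $\mathcal X$ and $n$ logged examples, makes at most $T$ adaptive queries, and outputs a policy. Its computation is unrestricted, and its output need not be an ensemble.

### 3.2 The Boostable Value

On one fixed instance, a booster could have the optimal policy built in. We exclude this by requiring a guarantee to persist when contexts are refined or renamed and predictors are added.

**Definition 1.** An instance $I'=(\mathcal X',\mathbb D',\mu',\mathcal F')$ is an *extension* of $I$ if there is a map $\phi:\mathcal X'\to\mathcal X$ that carries $\mathbb D'$ to $\mathbb D$, such that $\mu'=\mu\circ\phi$, and $f\circ\phi\in\mathcal F'$ for all $f\in\mathcal F$.

**Definition 2.** The *boostable value*, $B(I)$, is the supremum of all $v$ for which some $T$ has the following property. For every $S$, there are an $n$ and an $(n,T)$-booster whose expected value is at least $v$ on every extension of $I$ with at most $S$ predictors.

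The booster may be designed with full knowledge of $I$. As usual in boosting, the sample size may grow with the class, while the number of calls may not. Assumptions such as "some ensemble has margin $\gamma$" are preserved by extensions, so $B(I)$ limits any guarantee derived from them.

## 4 THE VALUE OF OFF-POLICY BOOSTING

For a distribution $\nu$ on $\mathcal X$, let
$$\operatorname{val}(\nu)=\max_b\mathbb E_\nu\,\mu(x,b),\qquad
\operatorname{cov}(\nu)=\max_{f,a,s,b}\big|\operatorname{Cov}_\nu\big(\mathbb 1\{f(x,a)=s\},\,\mu(x,b)\big)\big|.$$
We call $\nu$ *flat* if $\operatorname{cov}(\nu)=0$. A *split* is a finite mixture representation $\mathbb D=\sum_zw_z\nu_z$, whose components we call *cells*. Define
$$V_\alpha(I)=\min\Big\{\sum_zw_z\operatorname{val}(\nu_z)\ :\ \mathbb D=\sum_zw_z\nu_z,\ \ \sum_zw_z\operatorname{cov}(\nu_z)\le\alpha\Big\}.$$
The *flat value* is $V_0(I)$. It is a convex envelope, of the kind used in Bayesian persuasion (Kamenica and Gentzkow, 2011).

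Point masses are flat, so feasible splits exist. The triples $(\nu,\operatorname{cov}(\nu),\operatorname{val}(\nu))$ form a compact set in a finite-dimensional space, so their convex hull is compact. Hence the minimum is attained, and $V_\alpha\uparrow V_0$ as $\alpha\downarrow0$.

**Theorem 1.** *Every instance satisfies $B(I)=V_0(I)$.*

The two inequalities follow from Theorems 2 and 3 below.

### 4.1 Calibrated Reward Regression

The algorithm maintains a prediction $h(x)\in\{0,1/m,\dots,1\}^K$ of the reward vector. A *test* is the constant $1$ or an indicator $\psi(x)=\mathbb 1\{f(x,a)=s\}$. We write $e_b$ for the $b$-th unit vector.

**Algorithm 1** (calibrated reward regression). Set $h\equiv0$, and repeat the following at most $Km^2$ times.

1. Take a fresh batch of $n_0$ examples.
2. For each $v$ in the range of $h$, find the test $\psi_v$, action $b_v$ and sign $\sigma_v$ that maximize
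$$\hat C_v(\psi,b,\sigma)=\frac1{n_0}\sum_i\sigma\,\psi(x_i)\,\mathbb 1\{h(x_i)=v,\ a_i=b\}\,\frac{r_i-v_b}{p_i}.$$
3. If these maxima sum to at most $2/m$, stop.
4. Wherever $h(x)=v$, replace it by $v+\sigma_v\psi_v(x)e_{b_v}/m$, clipped to $[0,1]^K$.

Return the policy that is greedy for $h$.

Step 2 takes one query for each $(v,a,s,b,\sigma)$.

**Theorem 2.** *Run Algorithm 1 on any extension $I'$ of $I$, under any logging policy that gives every action probability at least $\tau>0$, with*
$$n_0\ge\frac{2m^2}{\tau^2}\Big((m+1)^K\ln\big(4K^2|\Sigma||\mathcal F'|\big)+\ln\frac{2Km^2}{\delta}\Big).$$
*It makes at most $2K^3|\Sigma|(m+1)^{K+2}$ queries. With probability at least $1-\delta$, its policy has value at least $V_{6/m}(I)-6/m$.*

The proof is in Appendix A. Taking $m$ large and $\delta$ small gives $B(I)\ge V_0(I)$.

### 4.2 A Matching Lower Bound

**Theorem 3.** *For every instance $I$, all $n,T\ge1$ and $\epsilon\in(0,1)$, there is a random extension $I'$ with*
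$$|\mathcal F'|\le|\mathcal F|+\big(2K|\mathcal F|^2T/\epsilon\big)^K$$
*on which every $(n,T)$-booster has expected value at most $V_0(I)+\epsilon$. If each predictor in $\mathcal F$ depends on the context for at most one action, then $2|\mathcal F|^2T/\epsilon$ added predictors suffice.*

The size bound does not involve $n$, so averaging gives $B(I)\le V_0(I)$. Quantitatively, exceeding the flat value on all extensions of size $S$ takes $\Omega(S^{1/K})$ queries. In the special case it takes $\Omega(S)$ queries, which is no better than enumerating the class.

The proof is in Appendix B. The idea is that, within a flat cell, the scores that one predictor gives to one action are independent of the logged rewards. They are therefore exchangeable with random scores drawn from the same law. The original predictors may be jointly informative, but the base learner scores them one at a time, and so it almost never returns one of them.

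### 4.3 Consequences

**Is it wasteful to fit actions that are never selected?** It can be essential. Let $x$ be uniform on $\{\pm1\}^2$, with $\mu(x,1)=\mathbb 1\{x_1=x_2\}=1-\mu(x,2)$. Take the predictors $s_a$, $s_ax_1$ and $s_ax_2$, for all $s\in\{\pm1\}^K$. With two actions, $\mathbb D$ is flat, and $B(I)=1/2$.

Now add an action with $\mu(x,3)=(1+x_1)/4$, which is never optimal. Flatness forces $x_1$ to be constant on a cell, and then $x_2$ as well, so $B(I)=1$. No softmax ensemble over this class exceeds $7/8$. Its score difference between actions 1 and 2 is affine in $x$, so it fails to favor the right action on one of the four contexts.

**Does BOPL attain the boostable value when an ensemble is optimal?** Not always. Let $x$ be uniform on $\{\pm1\}^d$ with $d$ odd. Of two actions, reward the one named by the majority of the bits, and let $f_j(x,1)=-f_j(x,2)=x_j$. On a flat cell, $\sum_jx_j$ is uncorrelated with its own sign, so the sign is constant and $B(I)=1$.

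With two actions, BOPL's base objective depends on the current policy only through the example weights $\pi(1\mid x_i)\pi(2\mid x_i)$. These are all equal when the ensemble is a multiple of one $f_j$. Hence BOPL selects its first predictor forever, under any reward translation, and earns at most $1/2+O(d^{-1/2})$. Mason et al. (2000) noted a similar stall for sigmoid costs.

**Must the number of queries be exponential in $K$?** Yes, for a guarantee as general as Theorem 2. The following is proved in Appendix B.3.

**Proposition 1.** *For each $K\ge5$, there is an instance with $V_\alpha\ge1-8K\alpha$ for all $\alpha\ge0$, such that every $(n,T)$-booster with $T<2^{K-4}$ has expected value below $3/4$ on some extension.*

## 5 BOOSTING WITH PARTIAL CREDIT

In their multiclass experiments, London et al. pay full reward for the true label and a fixed partial credit for near misses. We consider a harder variant, in which the credit is random and its mean depends on the context.

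Let $\Sigma=\{\pm1\}$, $\eta\in[0,1)$ and $\gamma\in(0,1]$. An instance has *credit $\eta$ and margin $\gamma$* if there are labels $y(x)$ and a convex combination $F$ of predictors such that, for all $x$ and $a\ne y(x)$,
$$\mu(x,y(x))=1,\qquad\mu(x,a)\le\eta,\qquad F(x,y(x))-F(x,a)\ge\gamma.$$
The greedy policy for $F$ then has value $1$. Let $W(\eta,\gamma)$ be the infimum of $B(I)$ over these instances.

**Theorem 4.** *Let $K\ge3$.*

*(a) $W(\eta,\gamma)\ge1-4K\eta-80K^2\eta^2/\gamma$.*

*(b) If $\eta\ge6\sqrt\gamma$, then $W(\eta,\gamma)\le\frac1{K-1}+4\sqrt\gamma$.*

*(c) The small-margin limit is*
$$\lim_{\gamma\downarrow0}W(\eta,\gamma)=\begin{cases}1&\text{if }\eta=0,\\ 1/(K-1)&\text{if }0<\eta\le1/(K-1),\\ 1/K&\text{if }\eta>1/(K-1).\end{cases}$$

The proof is in Appendix C. For fixed $K$, parts (a) and (b) place the breakdown at $\eta\asymp\sqrt\gamma$. Uniformly random play always earns at least $1/K$, so in the last case boosting offers no worst-case gain.

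Bandit feedback is essential to the collapse. Suppose that $\eta<1/(K-1)$ and that entire reward vectors are logged. In every context, with probability at least $c=1-(K-1)\eta$, exactly one action is rewarded, and that action is $y(x)$. These examples form a noiseless sample from a distribution whose density with respect to $\mathbb D$ is at least $c$. By Theorem 2 and the case $\eta=0$, boosting on them makes the error arbitrarily small, under that distribution and hence under $\mathbb D$.

## 6 CONCLUSIONS AND FUTURE WORK

We determined the reward that boosting can guarantee from logged bandit feedback, and showed that regression attains it once it conditions on its own predictions. This does not contradict BOPL's empirical advantage. That comparison was with additive regression at practical sample sizes, and any booster may exceed the flat value on a favorable class.

Our lower bound assumes binary rewards, uniform logging, and access to features only through the base learner. An informative logging policy, or richer reward values, can reveal more. It would be useful to identify conditions under which the flat value is attainable with a number of queries polynomial in $K$, or by a softmax ensemble.

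## References

E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *JRSS B*, 2018.

I. Diakonikolas, R. Impagliazzo, D. Kane, R. Lei, J. Sorrell, and C. Tzamos. Boosting in the presence of Massart noise. *COLT*, 2021.

I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Online learning of halfspaces with Massart noise. arXiv:2405.12958, 2024.

I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell. Multicalibration as boosting for regression. *ICML*, 2023.

I. Globus-Harris and I. Livni Navon. Augmented feature boosting for multicalibration. arXiv:2609.33891, 2026.

P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.

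Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

A. Kalai and R. Servedio. Boosting in the presence of noise. *JCSS*, 2005.

E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

B. London, L. Lu, T. Sandler, and T. Joachims. Boosted off-policy learning. *AISTATS*, 2023.

Y. Mansour and D. McAllester. Boosting using branching programs. *JCSS*, 2002.

L. Mason, J. Baxter, P. Bartlett, and M. Frean. Functional gradient techniques for combining hypotheses. In *Advances in Large Margin Classifiers*, 2000.

D. Zhang, Y. Jung, and A. Tewari. Online multiclass boosting with bandit feedback. *AISTATS*, 2019.

## A PROOF OF THEOREM 2

Fix a round and condition on the earlier batches. The mean of $\hat C_v(\psi,b,\sigma)$ is
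$$C_v(\psi,b,\sigma)=\mathbb E_{\mathbb D'}\big[\sigma\,\psi(x)\,\mathbb 1\{h(x)=v\}\,(\mu'(x,b)-v_b)\big].$$
There are at most $(4K^2|\Sigma||\mathcal F'|)^{(m+1)^K}$ ways to choose a triple $(\psi,b,\sigma)$ for every $v$. For each choice, $\sum_v\hat C_v$ is an average of i.i.d. variables in $[-1/\tau,1/\tau]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$\Big|\sum_v\hat C_v-\sum_vC_v\Big|\le\frac1m$$
for all choices in all rounds. Assume this event.

The potential $\mathbb E\|h(x)-\mu'(x,\cdot)\|^2$ starts at no more than $K$. Clipping cannot increase it, so each update reduces it by at least
$$\frac2m\sum_vC_v(\psi_v,b_v,\sigma_v)-\frac1{m^2}>\frac1{m^2}.$$
Therefore the algorithm stops at step 3 within $Km^2$ rounds.

At that point, let $w_v=\mathbb D'(h=v)$. For $w_v>0$, let $\nu_v$ be $\mathbb D'$ conditioned on $h=v$, and let $\beta_v=\max_{\psi,b,\sigma}C_v/w_v$. The stopping rule gives $\sum_vw_v\beta_v\le3/m$.

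The constant test shows that $|\mathbb E_{\nu_v}\mu'(x,b)-v_b|\le\beta_v$ for all $b$. Thus the greedy action earns at least $\operatorname{val}(\nu_v)-2\beta_v$ on $\nu_v$. Moreover, under $\nu_v$,
$$\operatorname{Cov}(\psi,\mu'(x,b))=\mathbb E[\psi\,(\mu'(x,b)-v_b)]-\mathbb E[\psi]\,\mathbb E[\mu'(x,b)-v_b],$$
so $\operatorname{cov}(\nu_v)\le2\beta_v$.

Pushing the cells forward by $\phi$ gives a split of $\mathbb D$. This preserves $\operatorname{val}$ and does not increase $\operatorname{cov}$. The split is therefore feasible for $V_{6/m}(I)$, and the claim follows. ∎

## B LOWER BOUNDS

### B.1 Hiding the Contexts

Given any split $\mathbb D=\sum_{z\in Z}w_z\nu_z$ and an integer $M$, let $\mathcal X'=Z\times\{1,\dots,M\}$. Draw $\phi(z,j)\sim\nu_z$ independently for all $(z,j)$, and set
$$\mathbb D'(z,j)=\frac{w_z\,\nu_z(\phi(z,j))}{|\{j':\phi(z,j')=\phi(z,j)\}|}.$$
If, for every $z$, each point in the support of $\nu_z$ occurs as some $\phi(z,j)$, then $\phi$ carries $\mathbb D'$ to $\mathbb D$. This has probability $1-o(1)$ as $M\to\infty$. Otherwise, we use $I$ itself as the extension.

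Let $\mathbb D^\circ(z,j)=w_z/M$. By the law of large numbers, the expected total variation distance between $\mathbb D'$ and $\mathbb D^\circ$ is $o(1)$. Since $n$ is fixed, sampling and evaluating under $\mathbb D^\circ$ changes the expected value of any booster by $o(1)$, uniformly over boosters.

We therefore work under $\mathbb D^\circ$. The logged contexts and actions are then independent of $\phi$, and the contexts are distinct with probability at least $1-n^2/M$. We condition on distinct logged contexts, on their actions, and on the booster's random seed.

### B.2 Proof of Theorem 3

Apply Section B.1 to a split into flat cells that attains $V_0(I)$.

**Decoys.** A *column* is a vector in $\Sigma^{\mathcal X'}$, so a predictor consists of $K$ columns. For $f\in\mathcal F$ and $a\in\mathcal A$, the *true column* is
$$c^{f,a}=\big(f(\phi(u),a)\big)_{u\in\mathcal X'}.$$
Let $N=\lfloor2K|\mathcal F|T/\epsilon\rfloor$. For each $(f,a)$, draw $N$ columns from the law of $c^{f,a}$, independently of everything else, and put them in a pool $P_a$.

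The decoys are the members of $P_1\times\dots\times P_K$. There are at most $(N|\mathcal F|)^K$ of them. Order them lexicographically, using a fixed order on $\Sigma^{\mathcal X'}$. The class $\mathcal F'$ consists of the decoys, followed by the predictors $f\circ\phi$.

Every query decomposes over columns, as $G=\sum_aG_a$. The first best decoy thus consists of the first maximizer of $G_a$ in each $P_a$. The *reference run* is the execution in which the booster receives the logged data, but the base learner has only the decoys.

**Lemma 1.** *For each fixed $(f,a)$, the column $c^{f,a}$ is independent of the logged rewards.*

*Proof.* The pairs consisting of $\phi(u)$ and the reward logged at $u$, if any, are independent across $u$. So it suffices to consider one logged context, $u=(z,j)$, with action $b$ and reward $r$. By flatness,
$$\Pr(c^{f,a}_u=s,\ r=1)=\mathbb E_{\nu_z}\big[\mathbb 1\{f(x,a)=s\}\,\mu(x,b)\big]=\Pr(c^{f,a}_u=s)\Pr(r=1).$$
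Since $r$ is binary, this is independence. ∎

**Lemma 2.** *Let $E^{f,a}$ be the event that some query in the reference run has $G_a(c^{f,a})>\max_{c\in P_a}G_a(c)$. Then $\Pr(E^{f,a})\le T/(N+1)$.*

*Proof.* Write $c_0=c^{f,a}$, and let $c_1,\dots,c_N$ be its copies. Condition on the rewards and on all other columns in the pools. By Lemma 1, $c_0,\dots,c_N$ remain i.i.d.

Let the *full run* be the decoy-only execution with $c_0$ added to $P_a$. Let *run $k$* be the same execution with the entry $c_k$ removed. Let $E_k$ be the event that, at some query of run $k$, $c_k$ scores strictly higher than every column in the pool for action $a$. Run $0$ is the reference run, so $E_0=E^{f,a}$. Ties are broken by the columns' values rather than their indices, so all the $E_k$ have the same probability.

Call $k$ *essential* if the full run selects $c_k$ for action $a$ at some query, and no other entry of that pool equals $c_k$. At most $T$ indices are essential.

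If $k$ is not essential, then every column selected in the full run remains available in run $k$. By induction over the queries, the two runs coincide, and $E_k$ fails. Thus at most $T$ of the $N+1$ events occur. Taking expectations proves the lemma. ∎

By a union bound, with probability at least $1-\epsilon/2$, no event $E^{f,a}$ occurs. In that case, every query of the reference run satisfies
$$G(f\circ\phi)=\sum_aG_a(c^{f,a})\le\sum_a\max_{c\in P_a}G_a(c)\qquad\text{for all }f\in\mathcal F.$$
The right side is the score of the best decoy, and decoys come first in $\mathcal F'$. By induction, the real execution equals the reference run.

The reference policy depends only on the rewards and the decoys. At an unlogged context $(z,j)$, the point $\phi(z,j)$ is independent of both. The policy's expected reward there is thus at most $\operatorname{val}(\nu_z)$. The logged contexts have mass at most $n/M$. Altogether, the booster's expected value is at most
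$$\sum_zw_z\operatorname{val}(\nu_z)+\epsilon/2+o(1),$$
which is at most $V_0(I)+\epsilon$ for large $M$.

If each $f$ has at most one nonconstant column, then Lemma 1 applies to the entire table $f\circ\phi$. In that case, use a single pool of entire tables, with $\lfloor2|\mathcal F|T/\epsilon\rfloor$ copies for each $f$. The same argument applies, with a union bound over $f$ alone. ∎

### B.3 Proof of Proposition 1

Let $x=(z,s)$ be uniform on $\{0,1\}^{K-2}\times\{0,1\}$, with
$$\mu(x,1)=s,\qquad\mu(x,2)=1-s,\qquad\mu(x,j+2)=z_j/2.$$
The predictors take values in $\Sigma=\{0,1\}$ and ignore the action. They are the bits $z_j$, and $f_d=s\,\mathbb 1\{z=d\}$ for $d\in\{0,1\}^{K-2}$.

Fix a cell $\nu$. Since $\operatorname{Var}(z_j)\le2\operatorname{cov}(\nu)$, each bit takes its less likely value with probability at most $4\operatorname{cov}(\nu)$. So some $d$ has $\nu(z\ne d)\le4(K-2)\operatorname{cov}(\nu)$, and
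$$\operatorname{Var}(s)\le\operatorname{Cov}(f_d,s)+\nu(z\ne d)\le4K\operatorname{cov}(\nu).$$
Since $1-\operatorname{val}(\nu)\le2\operatorname{Var}(s)$, we obtain $V_\alpha\ge1-8K\alpha$.

Now apply Section B.1 to the split by $z$, adding no predictors. For each of the $|\mathcal F|^T$ sequences of predictors, consider the policy obtained by answering the booster's queries with that sequence. The actual output is one of these policies.

A fixed sequence reveals the bits $s$ in at most $T$ cells. At unlogged contexts in the other cells, these bits are i.i.d. uniform and independent of the resulting policy, so every action has expected reward at most $1/2$. The number of sequences does not depend on $M$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all these policies have value at most $1/2+T2^{2-K}+o(1)$. For $T<2^{K-4}$ and large $M$, the expected value is below $3/4$. ∎

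## C PROOF OF THEOREM 4

Write $L=K-1$, and treat $y=y(x)$ and $\mu_a=\mu(x,a)$ as random variables. By Theorem 1, a lower bound on the value of all flat cells is a lower bound on $W$. In the other direction, an instance with flat $\mathbb D$ shows that $W\le\operatorname{val}(\mathbb D)$.

### C.1 Lower Bounds on $W$

Fix a flat cell, and let $\bar\mu_a=\mathbb E\mu_a$. For $a\ne y$, let $\Delta_a=F(x,y)-F(x,a)\in[\gamma,2]$.

**Lemma 3.** *If $g_1,\dots,g_K$ are affine functions of $(\mu_1,\dots,\mu_K)$, with $\mathbb Eg_a=0$ for all $a$ and $\sum_ag_a\equiv0$, then $\mathbb E\sum_{a\ne y}g_a\Delta_a=0$.*

*Proof.* The sum equals $-\sum_ag_aF(x,a)$. Each term has mean zero, because $F(x,a)$ is uncorrelated with every $\mu_b$. ∎

**Part (a).** Assume $8K\eta\le1$, since otherwise the bound is negative. Let
$$U=\{a:\bar\mu_a\ge4\eta\},\qquad s=\sum_{a\in U}\bar\mu_a,\qquad\zeta=\sum_{b\notin U}\bar\mu_b.$$
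Then $\Pr(y\notin U)\le\zeta\le4K\eta\le1/2$, and $1-4K\eta\le s\le2$. For $a\in U$, let $t_a=\bar\mu_a/s$, so that $t_a\ge2\eta$. With $\lambda=2K\eta$, define
$$g_a=\begin{cases}\mu_a-t_a\sum_{b\in U}\mu_b-\frac{\lambda}{|U|}\sum_{b\notin U}(\mu_b-\bar\mu_b)&\text{if }a\in U,\\[2pt] \lambda(\mu_a-\bar\mu_a)&\text{if }a\notin U.\end{cases}$$
These functions satisfy the conditions of Lemma 3. For $a\ne y$, there are three cases:

- If $a\notin U$, then $g_a\le\lambda\eta$.
- If $a\in U$ and $y\notin U$, then $g_a\le\eta-\lambda(1-\zeta)/K\le0$.
- If $a,y\in U$, then $g_a\le\eta-t_a+\lambda\zeta/|U|\le-t_a/2+\lambda\zeta/|U|$.

Writing $t^\star=\max_at_a$, Lemma 3 gives
$$0\le-\frac\gamma2\,\mathbb E\big[\mathbb 1\{y\in U\}(1-t_y)\big]+2\lambda(K\eta+\zeta)\le-\frac\gamma4(1-t^\star)+20K^2\eta^2.$$
The value of the cell is therefore at least
$$st^\star\ge t^\star-4K\eta\ge1-4K\eta-80K^2\eta^2/\gamma.$$

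**Lower bounds in part (c).** The case $\eta=0$ follows from (a). Every cell has value at least $1/K$, because $\sum_a\mu_a\ge1$.

Now let $\eta\le1/L$, and suppose that every $\bar\mu_a<1/L$. Put $d_a=1/L-\mu_a$, with mean $\bar d_a>0$, and define
$$g_a=\bar d_a\sum_{b\ne a}d_b-d_a\sum_{b\ne a}\bar d_b.$$
These functions satisfy the conditions of Lemma 3. For $a\ne y$, we have
$$d_a\ge0\qquad\text{and}\qquad\sum_{b\ne a}d_b=-\sum_{b\ne a,y}\mu_b\le0.$$
Hence $g_a\le0$, with equality only if $\mu_a=1/L$ and $\mu_b=0$ for all $b\ne a,y$. At least two actions differ from $y$, and no two can both attain equality. So $\sum_{a\ne y}g_a\Delta_a<0$ everywhere, which contradicts Lemma 3. Thus $W\ge1/L$.

### C.2 Upper Bounds on $W$

**Lemma 4.** *Let $y$, $\mu$ and $D_1,\dots,D_K$ be random variables on a finite probability space. Suppose that $\mu_y=1$ and $D_y=0$, and that $\mu_a\in[0,\eta]$ and $D_a\in[1,R]$ for $a\ne y$. If $\operatorname{Cov}(D_a,\mu_b)$ does not depend on $a$, for each $b$, then $W(\eta,\gamma)\le\max_b\mathbb E\mu_b$ for every $\gamma<1/R$.*

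*Proof.* The variables $H_a=(D_1-D_a)/R$ lie in $[-1,1]$ and are uncorrelated with every $\mu_b$. They satisfy $H_y-H_a\ge1/R$ for $a\ne y$.

Form a context by appending to the outcome a vector of $J$ signs for each action $a$. The number of positive signs is an unbiased rounding of $J(1+H_a)/2$ to an adjacent integer, and their positions are uniformly random. Let $f_j(x,a)$ be the $j$-th sign for action $a$.

Given the original outcome, $f_j(x,a)$ has mean $H_a$, so the context distribution is flat. The average $\frac1J\sum_jf_j(x,a)$ is always within $2/J$ of $H_a$. Its margin is thus at least $1/R-4/J$, which exceeds $\gamma$ for large $J$. ∎

**Part (b).** We use one rare label. Let
$$\kappa=6\sqrt\gamma\le\eta,\qquad\rho=\frac{2-\kappa}{\kappa}>1,\qquad v=\frac1{6\rho},\qquad p=\frac{1-v}{L}.$$
Draw $y$ with probabilities $q_1=\dots=q_L=p$ and $q_K=v$. Set $\sigma_y=0$, and let the other $\sigma_b$ be independent uniform signs. Define
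$$u_b=\rho\,\mathbb 1\{y=b\}+\sigma_b,\qquad\mu_b=\frac\kappa2(1+u_b).$$
Then $\mu_y=1$, and $\mu_b\in\{0,\kappa\}$ otherwise. It suffices to match covariances with the $u_b$.

For $a\le L$, let
$$D_a=\mathbb 1\{y\ne a\}+\frac{\rho p}{v}\,\mathbb 1\{y=K\}(1+\sigma_a).$$
This vanishes when $y=a$. Otherwise it lies in $[1,7\rho^2]$, since $p\le1/2$. Expanding the three terms,
$$\operatorname{Cov}(D_a,u_b)=-\rho p\,(\mathbb 1\{a=b\}-q_b)+\rho^2p\,(\mathbb 1\{b=K\}-q_b)+\rho p\,\mathbb 1\{a=b\}.$$
The terms involving $a$ cancel, leaving
$$\omega_b:=\rho^2p\,\mathbb 1\{b=K\}-\rho(\rho-1)\,p\,q_b.$$
Note that $|\omega_b|\le\rho^2p^2$ for $b\le L$, and $|\omega_K|\le\rho^2p$.

For the last action, let
$$D_K=\mathbb 1\{y\ne K\}\Big(5\rho^2+\sum_b\theta_b\sigma_b\Big),\qquad
\theta_b=\frac{\omega_b+\frac56\rho^2(\mathbb 1\{b=K\}-q_b)}{\Pr(y\notin\{b,K\})}.$$
The denominator is $(L-1)p$ for $b\le L$, which is positive because $K\ge3$. For $b=K$, it is $Lp=1-v$. Since $\rho v=1/6$,
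$$\operatorname{Cov}(D_K,u_b)=-\tfrac56\rho^2(\mathbb 1\{b=K\}-q_b)+\theta_b\Pr(y\notin\{b,K\})=\omega_b.$$
Moreover,
$$\sum_b|\theta_b|\le\rho^2\Big(\frac{Lp+5L/6}{L-1}+\frac1L+\frac56\Big)\le4\rho^2,$$
so $D_K\in[\rho^2,9\rho^2]$ whenever $y\ne K$.

Lemma 4 now applies with $R=9\rho^2<36/\kappa^2=1/\gamma$. Finally, $\mathbb E\mu_b\le1/L+\kappa/2$ for $b\le L$, and $\mathbb E\mu_K=7\kappa/12$. Both are at most $1/L+4\sqrt\gamma$.

**Upper bounds in part (c).** Part (b) settles $0<\eta\le1/L$. Let $\eta>1/L$, and fix $v\in(0,1)$. Draw $y$ uniformly. With probability $v$, choose a uniformly random action $\xi\ne y$; otherwise, set $\xi=0$. Define
$$\mu_a=\mathbb 1\{y=a\}+\eta\,\mathbb 1\{\xi=a\},\qquad D_a=\mathbb 1\{y\ne a\}+A\,\mathbb 1\{\xi=a\},$$
where
$$A=\frac{1-v\eta/L}{v(\eta-1/L)}>0.$$
By symmetry, $\operatorname{Cov}(D_a,\mu_b)$ depends only on whether $a=b$. For $a\ne b$, the difference $\mu_a-\mu_b$ has mean zero, so
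$$\operatorname{Cov}(D_a,\mu_a-\mu_b)=-\frac1K\Big(1-\frac{v\eta}L\Big)+\frac{Av}K\Big(\eta-\frac1L\Big)=0.$$
Thus all these covariances are equal. Lemma 4 gives $W(\eta,\gamma)\le(1+v\eta)/K$ for every $\gamma<1/(1+A)$. Letting $\gamma\downarrow0$ and then $v\downarrow0$ completes the proof. ∎
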